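\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Spanning Trees with Noisy Queries:\\ A Proof by Deleting One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network has lost some of its links, and a spanning tree of the surviving
ones must be found using tests that err with constant probability. The main
theorem of Fotakis, Gergatsouli, Pipis, Stouras and Tzamos states that, for a
network of $m$ links, this takes $\Theta(m\log m)$ tests in the worst case.

We give a short, self-contained proof. The lower bound comes from one
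injective map: in a successful run, delete an output edge that was rarely
tested, and leave all the answers as they were. The argument covers adaptive
randomized algorithms, expected cost, and every constant success probability.
Without any change, it also gives the lower bound for tests that only produce
false positives.
\end{abstract}

\section{Introduction}

Suppose that some links of a network are down, and that the device used to
test a link sometimes reports the wrong status. An operator who needs a
working spanning tree has an obvious strategy: test every link a logarithmic
number of times and trust the majority. This looks wasteful, since she could
choose each test in the light of earlier results. Can a cleverer strategy
avoid the logarithmic overhead?

Fotakis, Gergatsouli, Pipis, Stouras and Tzamos studied this question. Their
main result \cite[Theorem~4.1]{FGPST} is that $O(m\log m)$ queries suffice on
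a graph of $m$ edges and that $\Omega(m\log m)$ can be necessary, even on
planar graphs. The difficulty lies in the lower bound, which has to account
for every adaptive strategy. \textbf{We prove this lower bound by a single
counting step.}

\subsection{Our Contribution}

Let every edge fail independently with probability $\e$, and let $p$ be the
error probability of a query. Take a successful run and an edge of the output
tree that was queried at most $k$ times. The run in which this edge has failed
too, but all answers are the same, is at least $\e p^k$ times as likely. It
also reveals which edge we chose, since its output contains exactly one failed
edge. Probabilities add up to at most $1$, so on average there are at most
$1/(\e p^k)$ edges to choose from. Every other edge of the tree costs more
than $k$ queries, and we can take $k=\Theta(\log m)$.

This proves the lower bound in the main theorem (Theorem~\ref{thm:main}),
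with no appeal to outside results. The same lines prove the lower bound for
false positives (Theorem~\ref{thm:fp}), which has a separate construction in
\cite{FGPST}. Since the counting step uses no structure of the graph, it also
applies to grids, planar triangulations and all sparse 3-edge-connected graphs.

\subsection{Related Work}

The lower bound of \cite{FGPST} uses the \emph{doubled path}, a path whose
edges are replaced by pairs of parallel edges, with one edge of each pair
surviving. The argument there asserts that an algorithm must handle the pairs
separately and by majority vote, and then considers a pair with misleading
answers. We need no claim about the form of an optimal algorithm.

On that instance, finding a tree means identifying a string of hidden bits.
The bound therefore also follows from the parity lower bound of Feige,
Raghavan, Peleg and Upfal \cite{FRPU}, which Evans and Pippenger \cite{EP}
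strengthened to the average case. The method of \cite{FRPU}, refined by Gu, Li
and Xu \cite{GLX25,GLX26}, simulates the algorithm in a stronger model with
several phases and analyzes the resulting posterior distribution. Gu, Li and
Xu use it to show, among other things, that \emph{deciding} connectivity of an
$n$-vertex graph takes $\Omega(n^2\log n)$ queries, a result we do not reprove.
Identification is also studied by Goyal, Kindler and Saks \cite{GKS} with more
general queries, and by Marcussen, Mossel and Sandon \cite{MMS} with one-sided
noise.

The shortest earlier argument we know, and the closest to ours, is the
identification bound in \cite{MQ}. It computes the relative entropy between
the transcripts of two neighboring inputs, applies the data processing
inequality and an estimate for binary relative entropy, and averages over
neighbors with Jensen's inequality. We also compare neighboring inputs, but
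replace these four steps by a factor-by-factor comparison of two products and
an injection. We also drop the reduction to identification. This is what lets
one proof cover false positives, for which identifying a hidden spanning tree
of a planar graph takes only $O(m)$ queries \cite[Theorem~6.4]{FGPST}.

Two ideas in our proof are familiar from multi-armed bandits. Changing one
coordinate on the event that it is rarely sampled goes back at least to Lai
and Robbins \cite{LR}. Gaining a logarithm by adding up disjoint error events
over neighboring instances appears in Kalyanakrishnan, Tewari, Auer and Stone
\cite{KTAS}. What we add is to apply them to the edges of the output under
independent failures, where they reduce to Lemma~\ref{lem:delete}.

\section{Preliminaries}

We follow the model and terminology of \cite{FGPST}. The algorithm knows a
connected \emph{moldgraph} $G$ with $n$ vertices and $m\ge2$ edges, possibly
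with parallel edges. An adversary picks a connected spanning subgraph $H$, the
\emph{realization}, whose edges are called \emph{realized}. A query names an
edge of $G$, and an oracle says ``Yes'' or ``No'' to whether it is realized.
The algorithm outputs a spanning tree $T$ of $G$ and \emph{succeeds} if
$T\subseteq H$. Every query, including a repeated one, has fresh independent
noise. We fix a constant $0<p<1/2$ and consider two oracles.

\paragraph{2-sided error:} each answer is wrong with probability $p$.

\paragraph{1-sided error, False Positive (FP):} each answer about a
non-realized edge is wrong with probability $p$, and answers about realized
edges are correct.

\medskip
For both oracles, \emph{a non-realized edge gives each of the two answers with
probability at least $p$}. Algorithms may be adaptive and randomized, and we
measure them as follows.

\begin{definition}[$(s,q)$-algorithm]
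An algorithm is an $(s,q)$-algorithm for $G$ if, on every connected
realization, it succeeds with probability at least $s$ and makes at most $q$
queries in expectation.
\end{definition}

Throughout, $s\in(0,1]$ is an arbitrary constant. Asymptotic notation may hide
dependence on $p$ and $s$.

\section{Two-sided error oracle}\label{sec:two}

We now state the main theorem of \cite{FGPST}, with its quantifiers made
explicit.

\begin{theorem}\label{thm:main}
With 2-sided error, $O(m\log m)$ queries suffice to find a realized spanning
tree with probability at least $1-1/m$, in any moldgraph of $m$ edges.
Conversely, for every sufficiently large $m$ there is a simple planar
moldgraph of $m$ edges for which every $(s,q)$-algorithm has
$q=\Omega(m\log m)$.
\end{theorem}

The two directions come from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\subsection{Upper Bound}

The algorithm is the usual majority vote, as in \cite{FGPST}.

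\begin{lemma}\label{lem:upper}
The realization $H$, and hence a spanning tree of it, can be found with
probability at least $1-1/m$ using $O(m\log m)$ queries.
\end{lemma}

\begin{proof}
Query each edge $\ell$ times and keep it if more than half of the answers are
``Yes''. An edge is misclassified only if at least $\ell/2$ of its answers are
wrong. There are at most $2^\ell$ such error patterns, each of probability at
most $(p(1-p))^{\ell/2}$. Since $4p(1-p)<1$, some $\ell=O(\log m)$ gives
$(4p(1-p))^{\ell/2}\le 1/m^2$. Take a union bound over the edges.
\end{proof}

\subsection{Lower Bound}

Any sparse moldgraph that is covered by short cycles is hard. Here two
parallel edges count as a cycle.

\begin{lemma}\label{lem:lower}
Suppose that $m\le3(n-1)$ and that every edge of $G$ lies on a cycle of length
at most $4$. Then every $(s,q)$-algorithm for $G$ has $q=\Omega(m\log m)$.
\end{lemma}

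Both moldgraphs used in \cite{FGPST}, the doubled path and the grid with two
rows, satisfy the hypothesis. For a simple planar example with any given
number $m\ge6$ of edges, as Theorem~\ref{thm:main} requires, write $m=3i+4j$
with integers $i,j\ge0$ and glue $i$ triangles and $j$ squares at one common
vertex.

We derive Lemma~\ref{lem:lower} from an inequality that holds for every
moldgraph.

\begin{lemma}[Deleting one edge]\label{lem:delete}
Let $0<\e<1$ and $k>0$ be real. Let $\gamma$ be the probability that $G$ stays
connected when each edge is removed independently with probability $\e$. Then
every $(s,q)$-algorithm for $G$ satisfies
\[
  s\gamma\,(n-1)\;\le\;\frac{1}{\e p^{k}}+\frac{q}{k}.
\]
\end{lemma}

\begin{proof}
Obtain $H$ by removing each edge of $G$ independently with probability $\e$,
and execute the algorithm on $H$. If $H$ is disconnected, the algorithm cannot
succeed and need not halt. Call an edge of the output $T$ \emph{light} if it
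was queried at most $k$ times. Let $L$ be the number of light edges if the
algorithm succeeds, and $L=0$ otherwise.

Fix the algorithm's coins. A \emph{run} is a pair $(H,a)$, where $H$ is any
spanning subgraph of $G$ and $a$ is a sequence of answers at the end of which
the algorithm halts. The sequence $a$ alone determines the queries and the
output $T$. The probability $w(H,a)$ of the run is a product, with one factor
for the status of each edge and one for each answer.

Given a successful run $(H,a)$ and a light edge $e$, form the run $(H-e,a)$.
\begin{enumerate}
\item \emph{The new run satisfies $w(H-e,a)\ge \e p^k\,w(H,a)$.} Only the
factors that concern $e$ change, and they were at most $1$. The factor for its
status becomes $\e$, and each of the at most $k$ factors for its answers
becomes at least $p$.
\item \emph{Different triples $(H,a,e)$ give different runs.} Indeed, $a$
determines $T$, and $e$ is the only edge of $T$ outside $H-e$.
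\end{enumerate}
Distinct runs are disjoint events. Summing over all the triples therefore gives
\begin{equation}\label{eq:count}
  \e p^k\,\E[L]\;=\sum_{(H,a,e)}\e p^k\,w(H,a)
  \;\le\sum_{(H,a,e)}w(H-e,a)\;\le\;1 .
\end{equation}
The bound $\E[L]\le1/(\e p^k)$ persists when we average over the coins.

A successful run with $Q$ queries has $n-1\le L+Q/k$, since each edge of $T$
that is not light takes more than $k$ queries. Success has probability at
least $s\gamma$. It implies that $H$ is connected, so
$\E[Q\cdot\mathbf 1_{\mathrm{success}}]\le q$. Hence
$s\gamma(n-1)\le\E[L]+q/k$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix a cycle of length at most $4$ through each edge. The graph stays connected
unless some edge is removed together with another edge of its cycle, so
$\gamma\ge1-3m\e^2$. Take $\e=1/(3\sqrt m)$, which gives $\gamma\ge2/3$, and
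choose $k$ with $p^k=m^{-1/4}$. As $n-1\ge m/3$, Lemma~\ref{lem:delete} yields
\[
  q\;\ge\;\frac{\ln m}{4\ln(1/p)}\left(\frac{2s}{9}\,m-3m^{3/4}\right)
  \;=\;\Omega(m\log m).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Special Cases}

We record two further uses of the argument, with proofs in
Appendix~\ref{app:two}. In the first, edge connectivity takes the place of
short cycles.

\begin{corollary}\label{cor:three}
If $G$ is 3-edge-connected, then every $(s,q)$-algorithm for $G$ has
$q=\Omega(n\log n)$. In particular, majority vote is optimal up to a constant
factor on every such moldgraph with $m=O(n)$.
\end{corollary}

The second treats the particular realizations considered in
\cite[Lemma~4.4]{FGPST}.

\begin{proposition}\label{prop:tree}
With 2-sided error, the $\Omega(m\log m)$ bound holds on the doubled path even
if the realization is promised to be a spanning tree.
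\end{proposition}

\section{One-sided error oracle: False Positives}

The bounds for general graphs in \cite[Theorem~6.1]{FGPST} require no further
work.

\begin{theorem}\label{thm:fp}
Theorem~\ref{thm:main} and Corollary~\ref{cor:three} also hold for the FP
oracle.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:upper}, realized edges are now never misclassified, and the
estimate for the other edges is unchanged. The lower bounds use the answer
probabilities only in item~1 of the proof of Lemma~\ref{lem:delete}. That step
needs a non-realized edge to give each answer with probability at least $p$,
which is true of the FP oracle.
\end{proof}

With false negatives only, a non-realized edge never answers ``Yes'' and
item~1 breaks down. This agrees with the $O(m)$ bound for planar moldgraphs in
that regime \cite[Corollary~5.4.1]{FGPST}, which we do not revisit.

\appendix
\section{Proofs from Section~\ref{sec:two}}\label{app:two}

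Theorem~\ref{thm:main} does not depend on this appendix.

\begin{proof}[Proof of Corollary~\ref{cor:three}]
We use the following result of Karger \cite[Theorem~2.9]{Karger}. Suppose an
$n$-vertex graph has minimum cut $c$ and each edge is removed independently
with probability $\e$, where $\e^c=n^{-(2+\delta)}$ and $\delta>0$. Then the
graph becomes disconnected with probability at most $n^{-\delta}(1+2/\delta)$.

Take $\e=n^{-3/4}$. Since $c\ge3$, we have $\delta\ge1/4$ and so
$\gamma\ge1-9n^{-1/4}$. With $p^k=n^{-1/8}$, Lemma~\ref{lem:delete} gives
$q\ge k\bigl(s\gamma(n-1)-n^{7/8}\bigr)=\Omega(n\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let the path have $r=m/2\ge2$ pairs, and let $H$ be uniform among its $2^r$
spanning trees. We repeat the proof of Lemma~\ref{lem:delete}, now calling an
output edge $e$ light if $e$ and its parallel edge $e'$ together receive at
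most $k$ queries. Send a successful run $(H,a)$ and a light edge $e$ to the
run $(H-e+e',a)$.

The two realizations are equally likely. At most $k$ answer factors change,
and with 2-sided error each of them is still at least $p$. The map is
injective, because $e$ is the only edge of $T$ outside $H-e+e'$. Thus
\eqref{eq:count} becomes $p^k\,\E[L]\le1$. The pairs are disjoint, so a
successful run has $r\le L+Q/k$, and hence $sr\le p^{-k}+q/k$. Choosing
$p^k=r^{-1/2}$ gives $q\ge k(sr-\sqrt r)=\Omega(m\log m)$.
\end{proof}

\end{document}
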